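# The Lifetime of a Branching Particle Filter for a Brownian Micromovement Model at High Trading Intensity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The branching particle filter of Xiong and Zeng has a random number of particles, and it stops responding to prices once that number reaches one. We determine when this happens as the trading intensity $\Lambda$ tends to infinity. The intrinsic value is a Brownian motion with a Gaussian prior on the scale of the posterior, and trades are Poisson. The noise is invariant under shifts by a tick, and its log-curvature is bounded above and below, as for rounded Gaussian noise. The filter branches at every trade and starts from $n$ particles, with $n$ at most polynomial in $\Lambda$. We prove that it lasts through a fixed trading period with probability tending to one if and only if $n/\Lambda^{3/4}\to\infty$. Failure is sudden: the filter is accurate in Kolmogorov distance until a vanishing time before only one particle is left. At the critical size, the population converges to a time-changed Feller diffusion, which gives the law of the lifetime. The relative likelihood estimate then has a limit that is not lognormal. This limit has an atom at zero, and its moments are finite exactly up to order $1.0928\ldots$, for every noise in the class.

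*Mathematics Subject Classification.* Primary: 60G35; Secondary: 65C35, 60F17, 60J80.

**Key Words:** Branching particle filter, Feller diffusion, likelihood estimation, log-concavity, ultra-high frequency data.

## 1 Introduction

In the filtering micromovement model of Zeng [18], an asset has a hidden intrinsic value, and each trade reports this value with noise on a grid of ticks. The model is meant for ultra-high frequency data, so the number of trades in a day is large.

Xiong and Zeng [17] approximate its optimal filter by a branching particle system of the kind introduced in [6]. At the end of each time step, a particle of normalized weight $w$ is replaced, independently of the others, by $\lfloor w\rfloor$ or $\lfloor w\rfloor+1$ offspring with mean $w$. They obtain an error of order $n^{-1/2}$ as the time step tends to zero. For observations in white noise, short steps slow the convergence [4, 7]. Counting observations thus appear to allow frequent branching at no cost.

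In [17] the trading intensity is fixed. We ask how many particles the same algorithm needs to get through a trading day when the intensity $\Lambda$ is large. The population is a martingale absorbed at one, so this is a question about a lifetime. We answer it for a Brownian value with a prior on the scale of the posterior, Poisson trades, and tick-invariant log-concave noise (Assumptions 1–4).

The exponent can be guessed. The posterior has width $\Lambda^{-1/4}$, so a trade moves a typical weight by $\Lambda^{-1/4}$. The offspring variance is of order $|w-1|$, not $(w-1)^2$. Hence a population of size $m$ accumulates a variance of order $m\Lambda^{3/4}$ in a day.

This argument presumes that the particles keep the shape of the posterior while their number falls by a power of $\Lambda$. The main work is to prove that they do. Theorem 1 shows that $\Lambda^{1/4+\alpha}$ living particles keep the filter accurate, and that the descent from there to one particle takes vanishing time. The requirement $n\gg\Lambda^{3/4}$ is therefore caused by the wandering of the population. Theorem 2 gives the law of the lifetime, and Theorem 3 gives the limit of the likelihood estimate.

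The martingale property of the population is classical [5], and Kouritzin [13] designs branching rules that keep the population stable. We know of no earlier limit law for the lifetime of a branching filter. Three results for a fixed population are close to ours.

- Chopin, Singh, Soto and Vihola [3] study resampling with weights near one and a fixed number of particles. The mean absolute deviation of the weights already appears there as a resampling rate.
- Del Moral and Gerber [9] bound the Kolmogorov error of the bootstrap filter along whole trajectories on noncompact spaces. Their constants depend on the model, whereas here the number of observations needed for forgetting diverges.
- Bérard, Del Moral and Doucet [1] prove a lognormal limit for the likelihood estimate under uniform mixing. The limit in Theorem 3 is of a different type.

We use the standard martingale decomposition of particle errors [8], and Whiteley's idea [16] of deriving contraction from log-concavity through an $h$-transform. The scale $\Lambda^{-1/4}$ and the Gaussian shape of the posterior are familiar from [10, 15]. We prove the versions that we need.

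Section 2 describes the model, and Section 3 gives the particle system and the main results. Section 4 estimates the optimal filter. Section 5 proves Theorem 1, Section 6 proves Theorems 2 and 3, and Section 7 concludes.

Throughout, $\varepsilon=\Lambda^{-1/4}$, $\ell=\log\Lambda$, and limits are taken as $\Lambda\to\infty$. The positive constants $c,C$ may change from line to line. We write $a\lesssim a'$ for $a\le C\ell^Ca'$, and "w.h.p." for "with probability tending to one". The *curvature* of a positive function $f$ is $\kappa[f]=-(\log f)''$.

## 2 The Model and Its Optimal Filter

We measure prices in units in which the volatility is one. The tick size $\Delta>0$ is fixed.

**Assumption 1** The intrinsic value is $X(t)=X(0)+B(t)$, where $B$ is a standard Brownian motion independent of $X(0)\sim\mathcal N(x_0,\Lambda^{-1/2})$.

**Assumption 2** The trading times $t_1<t_2<\cdots$ form a Poisson process of intensity $\Lambda$, independent of $X$. We put $t_0=0$ and $X_j=X(t_j)$.

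**Assumption 3** Given $X$ and the trading times, the prices $Y_j\in\Delta\mathbb Z$ are independent, and $Y_j=y$ with probability $p_y(X_j)=p(X_j-y)$. The function $p>0$ is $C^2$, does not depend on $\Lambda$, and satisfies $c\le\kappa[p]\le C$.

The prior variance has the order left by an earlier period of trading (Lemma 1). Unlike [17], we do not truncate the price grid.

**Remark 1** Assumption 3 holds if the price is the value plus $\mathcal N(0,s^2)$ noise, rounded to the nearest tick; see [14] for noise of this type. Indeed, $\kappa[p](x)=s^{-2}-s^{-4}v(x)$, where $v(x)$ is the variance of $\mathcal N(x,s^2)$ conditioned on $[-\Delta/2,\Delta/2]$. The function $v$ is continuous, is less than $s^2$, and vanishes at infinity.

Define

$$I=\sum_y\frac{(p_y')^2}{p_y}=\sum_yp_y\,\kappa[p_y],\qquad J=\sum_y|p_y'|,\qquad A(t)=\sqrt{\frac2\pi}\int_0^t\frac{J(X(s))}{I(X(s))^{1/4}}\,ds. \tag{1}$$

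Both $I$ and $J$ are continuous, periodic and positive, so $c\le A'\le C$.

Let $g_j=p_{Y_j}$, and let $\mathcal Y_j$ be generated by the trading times and $Y_1,\dots,Y_j$. The optimal filter $\pi_j$ is the law, or the density, of $X_j$ given $\mathcal Y_j$. The unnormalized filter is $V_j=V_j(1)\pi_j$, where $V_j(1)$ is the probability of the first $j$ observed prices given the trading times.

## 3 The Branching Particle System and Main Results

Since the total intensity is constant, the weights in [17] remain equal between trades. Letting the time step tend to zero therefore gives the following system.

**Assumption 4** There are $m_0=n$ initial particles $x_0^i$, drawn independently from $\pi_0$. The number $n\ge2$ is bounded by a fixed power of $\Lambda$.

Between $t_{j-1}$ and $t_j$, the particles $x^i_{j-1}$, $i\le m_{j-1}$, move as independent Brownian motions to positions $\tilde x_j^i$. They receive the weights

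$$w_j^i=\frac{g_j(\tilde x_j^i)}{\hat g_j},\qquad \hat g_j=\frac1{m_{j-1}}\sum_ig_j(\tilde x_j^i).$$

Independently of the others, particle $i$ leaves $\xi_j^i\in\{\lfloor w_j^i\rfloor,\lfloor w_j^i\rfloor+1\}$ offspring at $\tilde x^i_j$, with mean $w_j^i$. The variance of $\xi^i_j$ is $F(w_j^i)$, where $F(w)=\{w\}(1-\{w\})$. The offspring are the particles $x_j^i$, $i\le m_j$, and $\pi_j^n$ is their empirical distribution.

Following [17], put

$$\eta_j=\hat g_1\cdots\hat g_j,\qquad V_j^n=\frac{\eta_jm_j}{n}\,\pi_j^n,\qquad R_j=\frac{V^n_j(1)}{V_j(1)}.$$

We write $m(t)=m_j$ and $R(t)=R_j$ for $t_j\le t<t_{j+1}$.

The weights average one, so $1\le m_j\le2m_{j-1}$, and $m_j$ is a martingale absorbed at $1$. The *lifetime* of the filter is

$$\zeta=\inf\{t:m(t)=1\}.$$

After $\zeta$ the filter is a single Brownian particle that ignores the prices. Let $d$ be the Kolmogorov distance. It is scale invariant, so it resolves $\pi_j$ on the scale of its own width.

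**Theorem 1** *Suppose that Assumptions 1–4 hold. Fix $T>0$ and $\alpha\in(0,1/8]$, and let $\sigma=\min\{j:m_j\le\Lambda^{1/4+\alpha}\}$. There is $\gamma>0$ such that, w.h.p.,*

*(i) $d(\pi_j^n,\pi_j)\le\Lambda^{-\gamma}$ for all $j<\sigma$ with $t_j\le T$;*

*(ii) if $t_\sigma\le T$, then $t_\sigma\le\zeta\le t_\sigma+\Lambda^{-1/25}$.*

Let $W,W'$ be independent Brownian motions, independent of $X$. For $z\in(0,\infty)$, let $Z$ be the Feller diffusion $dZ=\sqrt Z\,dW$ with $Z(0)=z$. Let $\zeta^*$ be the first zero of $Z\circ A$.

**Theorem 2** *Suppose that Assumptions 1–4 hold and $n/\Lambda^{3/4}\to z\in[0,\infty]$. Then, for every $t>0$,*

$$P(\zeta\le t)\to E\exp\big(-2z/A(t)\big). \tag{2}$$

*If $0<z<\infty$, then $(X,\Lambda^{-3/4}m,\zeta)\Rightarrow(X,Z\circ A,\zeta^*)$, with paths in the Skorokhod topology.*

A point mass is at distance at least $1/2$ from $\pi_j$. Theorems 1 and 2 therefore give, for every $a\in(0,1/2)$,

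$$P\Big(\max_{t_j\le T}d(\pi_j^n,\pi_j)\le a\Big)\to1-E\exp\big(-2z/A(T)\big).$$

For $t>\zeta$, the difference between the remaining particle and $X(t)$ contains an independent $\mathcal N(0,2(t-\zeta))$ term. So $n/\Lambda^{3/4}\to\infty$ is necessary even for consistent estimation of $X(T)$.

**Theorem 3** *Suppose that Assumptions 1–4 hold and $n/\Lambda^{3/4}\to z\in(0,\infty)$. Put $c_*=2\sqrt3-1$ and $\Gamma(t)=\int_0^{A(t)}ds/Z(s)$. Jointly with the convergence in Theorem 2, $R\Rightarrow\mathcal R$, where*

$$\mathcal R(t)=\frac{Z(A(t))}{z}\exp\Big(W'\big(c_*\Gamma(t)\big)-\tfrac12c_*\Gamma(t)\Big)\quad\text{for }t<\zeta^*,$$

*and $\mathcal R(t)=0$ for $t\ge\zeta^*$. For $t>0$ we have $E\mathcal R(t)=1$, and for $\beta\ge1$,*

$$E\mathcal R(t)^\beta<\infty\quad\Longleftrightarrow\quad\beta\le\tfrac12\Big(1+\sqrt{1+1/c_*}\Big)=1.0928\ldots$$

Each of the next three sections first states its lemmas and then gives the proofs in a subsection.

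## 4 Estimates for the Optimal Filter

Call the trading times *regular* if, for every $s$, each interval of length $s$ in $[0,T+1]$ contains a number of trades within $\ell\sqrt{\Lambda s}+\ell^2$ of $\Lambda s$. This holds w.h.p. by Bernstein's inequality and a union bound, and it implies $t_j-t_{j-1}\le3\varepsilon^4\ell^2$. Except in Lemma 6, we condition on regular trading times. All estimates are uniform over them.

Let $N$ be the number of trades in $[0,T]$. Put $b=\lceil\varepsilon^{-2}\ell^5\rceil$ and $N'=N+b$. For $0\le j\le k\le N'$, define

$$h_{j,k}(x)=\frac{P(Y_{j+1},\dots,Y_k\mid X_j=x)}{P(Y_{j+1},\dots,Y_k\mid\mathcal Y_j)},\qquad P_{j,k}f(x)=E[f(X_k)\mid X_j=x,\mathcal Y_k],$$

where the probabilities are evaluated at the observed prices. Set

$$Q_{j,k}f=h_{j,k}P_{j,k}f,\qquad h_j=h_{j,N'},\qquad h_j^*=\max_{j\le k\le N'}h_{j,k}\ge1.$$

By Bayes' formula, $\pi_jh_{j,k}$ is the density of $X_j$ given $\mathcal Y_k$. Moreover $Q_{j,k}Q_{k,l}=Q_{j,l}$ and $\pi_jQ_{j,k}=\pi_k$. Finally, let $S_j=(\log g_j)'(X_j)$.

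**Lemma 1** *(i) We have $c\varepsilon^{-2}\le\kappa[\pi_j]\le C\varepsilon^{-2}$ and $0\le\kappa[h_{j,k}]\le C\varepsilon^{-2}$. If $t_k-t_j\ge\varepsilon^2$, then $\kappa[h_{j,k}]\ge c\varepsilon^{-2}$.*

*(ii) $\operatorname{Lip}(P_{j,k}f)\le\operatorname{Lip}f$. If $k-j\ge b$, then $\operatorname{Lip}(P_{j,k}f)\le e^{-c\ell^5}\operatorname{Lip}f$.*

*(iii) The variables $S_j$ given $X_j$, $\varepsilon(\log\pi_j)'(X_j)$ given $\mathcal Y_j$, and $\varepsilon(\log h_{j,k})'(X_j)$ given $(\mathcal Y_j,X_j)$ have moment generating functions at most $e^{C\lambda^2}$.*

Let $\Omega_0$ be the event that, for all indices up to $N'$:

- the three variables in (iii) are at most $\ell$ in absolute value;
- $|X_j-X_{j-1}|\le\varepsilon^2\ell^2$;
- the average of $|S_j|$ over any $b$ consecutive indices is at least $c$.

Then $\Omega_0$ holds w.h.p. For the last item, apply Hoeffding's inequality given $X$ to the truncated variables $|S_j|\wedge C$.

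Put $D_j=\{x:|x-X_j|\le2\varepsilon\ell^2\}$. On $\Omega_0$, the modes of $\pi_j$ and $\pi_jh_{j,k}$ are within $C\varepsilon\ell$ of $X_j$, and both densities are at most $C/\varepsilon$. Hence

$$\pi_j\big(|x-X_j|>\varepsilon\ell^2/2\big)\le e^{-c\ell^4}, \tag{3}$$

$$|(\log h_{j,k})'|\le C\ell^2/\varepsilon,\qquad h_j^*\le e^{C\ell^4},\qquad g_j\ge e^{-C\ell^2}\qquad\text{on }D_j. \tag{4}$$

**Lemma 2** *On $\Omega_0$, for $0\le r\le k-b$, $k\le N$ and $x\in D_r$,*

$$|Q_{r,k}f(x)-h_r(x)\pi_k(f)|\le e^{-c\ell^5}\big(\|f\|_\infty+\operatorname{Lip}f\big)h_r(x).$$

The next lemma takes the place of a uniform mixing condition.

**Lemma 3** *There is $q\in(2,3]$ such that $E[\pi_j(h_j^{*q})\mid\mathcal Y_j]\le C$ for all $j$.*

The last lemma identifies the constants in Theorems 2 and 3. Let $\hat x_j$ be the mean of $\pi_j$, and put $c_0=c_1=1$ and $c_2=2\sqrt3$.

**Lemma 4** *Let $\nu\in\{0,1,2\}$, and let $M\to\infty$ with $M\le\Lambda^{1/16}$. Uniformly in $t\le T$, in probability,*

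$$\Lambda^{-3/4}\sum_{0<t_j\le t}|S_j|\;\pi_j\big(|x-\hat x_j|\,(h_j\wedge M)^\nu\big)-c_\nu A(t)\to0.$$

### 4.1 Related Proofs for the Optimal Filter

**Proof:** (of Lemma 1) Suppose that $\kappa[f]\in[a,a']$. The convolution of $f$ with $\mathcal N(0,t)$ has curvature $t^{-1}-t^{-2}v(x)$, where $v(x)$ is the variance of the density proportional to $f(y)e^{-(x-y)^2/2t}$. The Cramér–Rao and Brascamp–Lieb inequalities give

$$(a'+1/t)^{-1}\le v\le(a+1/t)^{-1}.$$

So the new curvature lies in $[\Psi_t(a),\Psi_t(a')]$, where $\Psi_t(a)=a/(1+ta)$. A trade adds between $c$ and $C$ to the curvature.

The maps $\Psi_t$ are increasing, form a semigroup, and satisfy $\Psi_t(a+a')\le\Psi_t(a)+a'$. Thus moving trades to the start of a window lowers these bounds, and moving them to its end raises them. After a window of length $\varepsilon^2$ with $k$ trades, any nonnegative curvature therefore lies between $\Psi_{\varepsilon^2}(ck)$ and $\varepsilon^{-2}+Ck$. By regularity, $k$ is of order $\varepsilon^{-2}$. For shorter windows, use the initial curvature, which is $\varepsilon^{-2}$ for $\pi$ and $0$ for $h$. This proves (i), also at times between trades.

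Let $\psi_t(x)$ be the probability of the prices in $(t,t_k]$ given $X(t)=x$. Given $\mathcal Y_k$, the signal is an $h$-transform of Brownian motion:

$$dX=(\log\psi_t)'(X)\,dt+d\tilde B. \tag{5}$$

The derivative of this drift is nonpositive, and it is at most $-c\varepsilon^{-2}$ for $t\le t_k-\varepsilon^2$. Running two solutions with the same $\tilde B$ gives (ii).

In each case of (iii), the relevant function $f$ satisfies $E[f(X_j+\lambda)/f(X_j)]=1$ under the stated conditioning. This ratio is at least $\exp\big(\lambda(\log f)'(X_j)-\lambda^2\sup\kappa[f]/2\big)$, and (iii) follows. ■

**Proof:** (of Lemma 2) We have $\pi_k(f)=\pi_r(h_{r,k}P_{r,k}f)$, and the mean distance from $X_r$ under $\pi_rh_{r,k}$ is at most $C\varepsilon\ell$. Lemma 1(ii) gives

$$|P_{r,k}f-\pi_k(f)|\le e^{-c\ell^5}\operatorname{Lip}f\quad\text{on }D_r.$$

Now take $f=h_k$, for which $\pi_k(h_k)=1$. By Lemma 1(i), $h_k(X_k+\varepsilon u)\le e^{C\ell^2+\ell|u|-cu^2}$, and the logarithmic derivative at this point is $O((\ell+|u|)/\varepsilon)$. So $\operatorname{Lip}h_k\le e^{C\ell^2}$, and

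$$h_r=h_{r,k}P_{r,k}h_k=h_{r,k}\big(1+O(e^{-c\ell^5})\big)\quad\text{on }D_r.$$

The two displays give the claim. ■

**Proof:** (of Lemma 3) Condition on $\mathcal Y_j$, and let $E_x$ denote the further conditioning on $X_j=x$. The likelihood ratios $h_{j,k}(x)$ form a martingale in $k$. By Doob's inequality,

$$Eh_j^*(x)^q\le CEh_j(x)^q=CE_xh_j(x)^{q-1}.$$

The probability density $f=\pi_jh_j$ has curvature at most $C\varepsilon^{-2}$. Integrating the quadratic lower bound for $\log f$ around $x$ gives

$$\varepsilon f(x)\le C\exp\big(-c\varepsilon^2(\log f)'(x)^2\big).$$

Let $\varepsilon u$ be the distance from $x$ to the mode of $\pi_j$. Then $\varepsilon|(\log\pi_j)'(x)|\ge cu$, while $\varepsilon(\log h_j)'(x)$ is sub-Gaussian under $E_x$. Hence $E_x(\varepsilon f(x))^{q-1}\le Ce^{-c'u^2}$, with $c'>0$ independent of $q\in[2,3]$. Since $\varepsilon\pi_j(x)\ge ce^{-Cu^2}$,

$$\pi_j(x)\,Eh_j^*(x)^q\le C\pi_j(x)^{2-q}E_xf(x)^{q-1}\le C\varepsilon^{-1}e^{C(q-2)u^2-c'u^2}.$$

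For $q$ close to $2$, the integral over $x$ is bounded. ■

**Proof:** (of Lemma 4) *Step 1: reductions.* By monotonicity it suffices to treat one $t$. Replace $S_j$ by the $\mathcal Y_j$-measurable variable $\hat S_j=(\log g_j)'(\hat x_j)$. On $\Omega_0$ this costs $O(\varepsilon\ell M^2)$, and $E\hat S_j^2\le C$. Lemma 3 and Hölder's inequality give

$$E\big[\varepsilon^{-1}\pi_j\big(|x-\hat x_j|\,h_j^\nu1_{\{h_j>M\}}\big)\mid\mathcal Y_j\big]\le CM^{-c}.$$

We may therefore keep $M$ fixed and let it grow afterwards. We may also drop the first and last $b$ indices. By Lemma 2 with $f=1$ and by (3), we may replace $h_j$ by $h=h_{j,j+b}$. It remains to study

$$\Lambda^{-1}\sum_j|\hat S_j|\,\Phi_j,\qquad \Phi_j=\varepsilon^{-1}\pi_j\big(|x-\hat x_j|(h\wedge M)^\nu\big)\le CM^2.$$

The limits in Steps 2 and 3 hold along any sequence of the remaining indices $j$.

*Step 2: the curvatures.* Take $k=j+b$ in (5), and let $\kappa_t=\kappa[\psi_t]$. Between trades, the backward heat equation for $\psi$ gives

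$$\partial_t\kappa+\tfrac12\kappa''+(\log\psi)'\kappa'=\kappa^2.$$

Put $K(t)=\kappa_t(X(t))$ and $\Sigma(t)=\sum_{t_j<t_l\le t}\kappa[g_l](X_l)$. By Itô's formula, $K(t)-\int_{t_j}^tK^2\,ds+\Sigma(t)$ is a bounded martingale given the prices.

Let $\bar\kappa=\sqrt{\Lambda I(X_j)}$ and $E(t)=\exp\big(-\int_{t_j}^t(K+\bar\kappa)\,ds\big)$. Up to a martingale term,

$$d\big(E\,(K-\bar\kappa)\big)=E\,(\bar\kappa^2dt-d\Sigma).$$

The factor $E(t)$ decreases from one. Integration by parts therefore gives, for fixed $\lambda>0$,

$$E|K(t_j)-\bar\kappa|\le C\varepsilon^{-2}e^{-c\lambda}+E\sup_{s\le\lambda\varepsilon^2}|\Sigma(t_j+s)-\bar\kappa^2s|.$$

Given $X$, the summands of $\Sigma$ are bounded and independent, with means $I(X_l)$. So the last term is $o(\varepsilon^{-2})$. Letting $\lambda\to\infty$, we get

$$E\big|\varepsilon^2\kappa[h](X_j)-\sqrt{I(X_j)}\big|\to0. \tag{6}$$

The unnormalized filter density solves the same heat equation, with the same multiplications by $g_l$, in the opposite direction of time. Applying the argument to the reversed path gives (6) with $\pi_j$ in place of $h$.

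*Step 3: the Gaussian shape.* Use the coordinate $u=I(\hat x_j)^{1/4}(x-\hat x_j)/\varepsilon$, and let $v=\partial_u\log h|_{u=0}$. By Lemma 1, $v$ is tight. The density of $X_j$ given $\mathcal Y_{j+b}$ is, in this coordinate, between $ce^{-C(1+|u|+|v|)^2}$ and $Ce^{C(1+v^2)-cu^2}$.

Thus (6) shows that the second $u$-derivatives of $\log\pi_j$ and $\log h$ tend to $-1$ in $L^1_{\rm loc}$, in probability. Recall that $\pi_j$ is centered, has uniform Gaussian tails, and satisfies $\pi_j(h)=1$. It follows that the density of $u$ under $\pi_j$ tends to the standard normal density, and that

$$h-\mathsf h(u,v)\to0,\qquad \mathsf h(u,v)=\sqrt2\,e^{uv-u^2/2-v^2/4}.$$

Both limits are locally uniform in $u$, in probability.

For fixed $u$ we have $h\le Ce^{Cu^2}$ and $E[h\mid\mathcal Y_j]=1$. Hence $E[\mathsf h(u,v)\mid\mathcal Y_j]\to1$ in probability. Pass to a subsequence along which this holds almost surely for all rational $u$. Since $\mathsf h(u,\cdot)$ vanishes at infinity, every vague limit $\mu$ of the conditional law of $v$ satisfies

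$$\int e^{uv}\sqrt2\,e^{-v^2/4}\mu(dv)=e^{u^2/2}.$$

Uniqueness of Laplace transforms gives $\mu=\mathcal N(0,2)$. Consequently

$$E[\Phi_j\mid\mathcal Y_j]-c_{\nu,M}I(X_j)^{-1/4}\to0\quad\text{in }L^2,\qquad c_{\nu,M}=E\big[|u|(\mathsf h(u,v)\wedge M)^\nu\big],$$

where now $u\sim\mathcal N(0,1)$ and $v\sim\mathcal N(0,2)$ are independent. Gaussian integration over $v$ gives $E_v\mathsf h=1$ and $E_v\mathsf h^2=(2/\sqrt3)e^{u^2/3}$. Also $E|u|e^{u^2/3}=3\sqrt{2/\pi}$. So $c_{\nu,M}\to c_\nu\sqrt{2/\pi}$ as $M\to\infty$.

*Step 4: averaging.* The variable $|\hat S_j|(\Phi_j-E[\Phi_j\mid\mathcal Y_j])$ is $\mathcal Y_{j+b}$-measurable and is centered given $\mathcal Y_j$. These variables are orthogonal at lags of at least $b$, so their average has variance $O(b/\Lambda)$. Finally, the $|S_j|$ are independent given $X$, with means $J(X_j)$ and bounded variances. Hence

$$\Lambda^{-1}\sum_{t_j\le t}|S_j|I(X_j)^{-1/4}-\int_0^t(JI^{-1/4})(X(s))\,ds\to0$$

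in probability, which completes the proof. ■

## 5 Accuracy of $\pi^n$ Until the Collapse

The idea is to normalize the error afresh in every window of $b$ trades. The estimates then depend on the present population and not on the initial one.

Put $L_j=\eta_j/V_j(1)$, and define

$$U_j=\frac{V_j^n}{V_j(1)}=\frac{L_j}{n}\sum_i\delta_{x_j^i},\qquad H_j=U_j(h_j),\qquad G_j=\sum_iF(w_j^i).$$

Thus $R_j=U_j(1)=L_jm_j/n$. For $r<0$ we set $m_r=n$, $H_r=1$ and $U_r(Q_{r,k}f)=\pi_k(f)$.

Call $(X,Y)$ the *environment*. Given the environment, $j\mapsto U_j(Q_{j,k}f)$ is a martingale. To see this, let $\bar g_j=g_j/P(Y_j\mid\mathcal Y_{j-1})$ and $\chi=\bar g_jQ_{j,k}f$. For $j\ge1$ the increment is

$$\frac{L_{j-1}}n\sum_i\big[\chi(\tilde x_j^i)-Q_{j-1,k}f(x^i_{j-1})\big]+\frac{L_j}n\sum_i(\xi_j^i-w_j^i)\,Q_{j,k}f(\tilde x_j^i). \tag{7}$$

The first sum is the centered effect of the moves, and the second is the centered effect of branching. We have used $L_jw_j^i=L_{j-1}\bar g_j(\tilde x_j^i)$. In particular, $H_j$ is a martingale given the environment.

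Let $m_*=\Lambda^{1/4+\alpha}$ and $\rho=\Lambda^{-\alpha(q-2)/10}$. Let $\mathcal T_k$ consist of the constant $1$ and the ramps $0\vee\varepsilon^{-3/2}(x-a)\wedge1$ with $a\in D_k\cap\varepsilon^{3/2}\mathbb Z$. An index $k\ge0$ is *good* if:

- (a) all the $x_k^i$ are within $\varepsilon\ell^2$ of $X_k$;
- (b) $|m_k/m_r-1|\le\rho$ and $|H_k/H_r-1|\le\rho$ for $k-b\le r<k$;
- (c) $|U_k(f)/H_{k-b}-\pi_k(f)|\le\rho$ for all $f\in\mathcal T_k$.

On $\Omega_0$, the bounds (3) and $\pi_k\le C/\varepsilon$ show that a good index satisfies

$$R_k/H_k=1+O(\rho),\qquad d(\pi_k^n,\pi_k)\le C\rho. \tag{8}$$

Let $\theta$ be the first index that is not good, and put $\bar\theta=\theta\wedge\sigma\wedge N$. Realize the branching with independent uniform variables $\omega_j^i$ in such a way that, when $|w_j^i-1|<1$, we have $\xi^i_j\ne1$ exactly if $\omega_j^i<|w_j^i-1|$. Define

$$a_j^i=\varepsilon+1_{\{\omega_j^i\le\varepsilon\ell^4\}},\qquad \Xi=\sum_{j=1}^{\bar\theta}m_{j-1}^{-2}\sum_ia_j^i\,h^*_{j-1}(x^i_{j-1})^q.$$

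**Lemma 5** *If $n>m_*$, then w.h.p. $\Xi\lesssim1$ and $\theta>\sigma\wedge N$.*

Below $m_*$ we need no accuracy. One Brownian move already spreads the particles enough to drive the population to one.

**Lemma 6** *Start the signal and the particles, just after a trade or at time $0$, from any state with at most $\Lambda^{3/8}$ particles, all within distance $1$ of the signal. Uniformly over such states, w.h.p. one particle is left after time $\Lambda^{-1/25}$.*

### 5.1 Related Proofs for the Accuracy of $\pi^n$

Since $1\le m_j\le2m_{j-1}$, Taylor's formula gives, conditionally on the weights and the past,

$$E\log m_j\le\log m_{j-1}-c\,\frac{G_j}{m_{j-1}^2},\qquad E\sqrt{m_j}\le\sqrt{m_{j-1}}-c\,\frac{G_j}{m_{j-1}^{3/2}}. \tag{9}$$

**Proof:** (of Lemma 5) Let $\Omega_1$ be the event that, up to trade $N$:

- $m_j\le\Lambda n$;
- every move is at most $\varepsilon^2\ell^2$;
- for all $j$ and all $m\in[m_*,\Lambda n]$, at most $2\varepsilon\ell^4m$ of $\omega_j^1,\dots,\omega_j^m$ are below $\varepsilon\ell^4$.

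It holds w.h.p. by Doob's inequality, Gaussian tails and Chernoff's bound. All pathwise estimates below are made on $\Omega_0\cap\Omega_1$.

*Step 1: the weights.* Let $1\le j\le\bar\theta$, so that $j-1$ is good. Then $x^i_{j-1}$ and $\tilde x_j^i$ lie in $D_j$. Let $\bar x_j$ be the average of the $\tilde x_j^i$. Expanding $\log g_j$ at $X_j$ gives $w_j^i=1+S_j(\tilde x_j^i-\bar x_j)+O(\varepsilon^2\ell^C)$. Hence

$$|w_j^i-1|\le C\varepsilon\ell^3,\qquad F(w_j^i)=|S_j|\,|\tilde x_j^i-\bar x_j|+O(\varepsilon^2\ell^C). \tag{10}$$

By (8), no interval of length $c\varepsilon$ contains more than half of the $\tilde x^i_j$. So $G_j/m_{j-1}\ge c\varepsilon|S_j|-O(\varepsilon^2\ell^C)$.

By (9), $E\sum_jG_j/m_{j-1}^2\le C\ell$. Split the indices into blocks of length $b$. On a complete block, $m$ is nearly constant by (b), and the average of $|S_j|$ is at least $c$. The last, incomplete block contributes at most $b\varepsilon/m_*\le1$ to the sum below. Therefore, w.h.p.,

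$$\sum_{0\le l<\bar\theta}\varepsilon/m_l\le\ell^2. \tag{11}$$

*Step 2: the bound on $\Xi$.* Let $\mathcal E_r=\{\sum_{0\le l\le r}\varepsilon/m_l\le\ell^2\}$. By (11), we may insert the indicator of $\mathcal E_{j-1-b}$ into the $j$th term of $\Xi$. When taking expectations, we may replace $a_j^i$ by its mean, which is at most $2\varepsilon\ell^4$.

Write $l=j-1$ and $r=l-b$. Let $f_l$ be $h_l^{*q}$ multiplied by a piecewise linear cutoff that equals one within $\varepsilon\ell^2$ of $X_l$ and vanishes outside $D_l$. By (4), $\|f_l\|_\infty+\operatorname{Lip}f_l\le e^{C\ell^4}$. If $l$ is good, then

$$m_l^{-2}\sum_ih_l^*(x_l^i)^q=\frac{U_l(f_l)}{m_lR_l}\le\frac{2U_l(f_l)}{m_rH_r}.$$

Condition on the environment and on the particles up to $r$. On $\{r<\theta\}\cap\Omega_0$, Lemma 2 shows that the conditional mean of $U_l(f_l)$ is

$$U_r(Q_{r,l}f_l)\le H_r\big(\pi_l(h_l^{*q})+1\big).$$

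So the expectation on $\Omega_0$ of the modified $\Xi$ is

$$\lesssim\sum_{l<N}E\Big[1_{\mathcal E_{l-b}}\frac{\varepsilon}{m_{l-b}}\big(\pi_l(h_l^{*q})+1\big)\Big]\le C\,E\sum_{l<N}1_{\mathcal E_{l-b}}\frac{\varepsilon}{m_{l-b}}\le C\ell^2.$$

Here Lemma 3 applies because $m_r$ and $\mathcal E_r$ depend only on $\mathcal Y_l$ and on the independent simulation variables. Markov's inequality gives $\Xi\lesssim1$ w.h.p.

*Step 3: the increments.* Consider (7) with $1\le j\le\bar\theta$, any terminal index $k\in[j,N']$, and $|f|\le1$. Let $x=x^i_{j-1}$ and $\phi=\bar g_jh_{j,k}$, so that $\chi=\phi P_{j,k}f$.

By (4) and Lemma 1, $|(\log\phi)'(x)|\le C\ell^2/\varepsilon$ and $0\le\kappa[\phi]\le C\varepsilon^{-2}$. Hence $\phi(x+y)\le\phi(x)e^{C\ell^2|y|/\varepsilon}$ for all $y$, and $\phi(x+y)=(1+o(1))\phi(x)$ for $|y|\le\varepsilon^2\ell^2$. Since $h_{j-1,k}(x)$ is the mean of $\phi$ after the move,

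$$\phi(x)+\phi(\tilde x^i_j)\le Ch^*_{j-1}(x). \tag{12}$$

Lemma 1(ii) then gives

$$|\chi(x+y)-\chi(x)|\le Ch^*_{j-1}(x)\,|y|\,\big(\ell^2/\varepsilon+\operatorname{Lip}f\big)\,e^{C\ell^2|y|/\varepsilon}.$$

Therefore both the square and the conditional variance of the $i$th move term in (7) are

$$\lesssim(L_{j-1}/n)^2\,\varepsilon^4(\varepsilon^{-1}+\operatorname{Lip}f)^2\,h^*_{j-1}(x)^2. \tag{13}$$

The $i$th branching term equals $(L_{j-1}/n)\,\chi(\tilde x^i_j)(\xi_j^i-w_j^i)/w_j^i$. By (10) and (12), its square and its conditional variance are $\lesssim(L_{j-1}/n)^2a_j^ih^*_{j-1}(x)^2$. If $\operatorname{Lip}f\le\varepsilon^{-3/2}$, this bound also covers (13).

*Step 4: conditions (b) and (c).* We use [2, Theorem 2.1]: a locally square integrable martingale $\mathcal M$ started at zero satisfies

$$P\big(|\mathcal M_k|\ge x,\ [\mathcal M]_k+\langle\mathcal M\rangle_k\le y\big)\le2e^{-x^2/2y}. \tag{14}$$

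Fix $k\le N$ and $k-b\le r<k$. Let $\mathcal M$ be the increment, from $r$ to $k$, of $H_j/H_r$ or of $U_j(Q_{j,k}f)/H_r$ with $f\in\mathcal T_k$. Reveal the terms of (7) one particle at a time.

On $\{\theta=k\le\sigma\}$, we have $L_{j-1}/n\le2H_r/m_{j-1}$ for $r\vee0<j\le k$. Also

$$h^2\le\Lambda^{\alpha/2}+\Lambda^{-\alpha(q-2)/4}h^q,\qquad \sum_{r\vee0<j\le k}m_{j-1}^{-2}\sum_ia_j^i\lesssim\frac{b\varepsilon}{m_*}\lesssim\Lambda^{-\alpha}.$$

If $r<0$, the initial sampling adds at most $Cn^{-2}\sum_i\big(h_0^*(x_0^i)^2+\pi_0(h_0^{*2})\big)$ to the brackets. By Lemma 3, this quantity is w.h.p. at most $n^{-1/2}$.

Thus, outside one event of vanishing probability, Steps 2 and 3 give on $\{\theta=k\le\sigma\}$

$$[\mathcal M]+\langle\mathcal M\rangle\lesssim\Lambda^{-\alpha/2}+\Lambda^{-\alpha(q-2)/4}+n^{-1/2}\le\rho^2\Lambda^{-c}.$$

For the martingale $m_j/m_r$, the same brackets are $\lesssim\Lambda^{-\alpha}$. Apply (14) with $x=\rho/2$, and sum over the polynomially many choices of $k$, $r$ and $f$. W.h.p., if $\theta\le\sigma\wedge N$, then all these increments are at most $\rho/2$ for $k=\theta$. This gives (b) at $\theta$. It also gives (c), because $U_r(Q_{r,k}f)/H_r-\pi_k(f)=O(e^{-c\ell^5})$ for $r=k-b$, by Lemma 2.

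*Step 5: condition (a).* On $\{\theta=k\le\sigma\wedge N\}$, each atom of $U_k$ has mass

$$L_k/n\ge e^{-C\ell^2}H_{k-b}.$$

For $k\ge1$ this follows from $L_k\ge L_{k-1}\min_ig_k(\tilde x^i_k)$ and (4). For $k=0$ the mass is $1/n$.

Let $f$ be a piecewise linear function that vanishes within $\varepsilon\ell^2/2$ of $X_k$ and equals one beyond $\varepsilon\ell^2$. On $\{k-b<\theta\}$, Lemma 2 and (3) bound the conditional mean of $U_k(f)/H_{k-b}$ by $e^{-c\ell^4}$. By Markov's inequality and a union bound, w.h.p. (a) does not fail at $\theta$ either.

Since $\theta$ is not good, we conclude that $\theta>\sigma\wedge N$ w.h.p. ■

**Proof:** (of Lemma 6) Here we do not condition on the trading times. Let $\mu_y$ be the mode of $p_y$. Consecutive modes are $\Delta$ apart.

*Step 1: one trade.* Consider a state $x_1,\dots,x_m$ with $2\le m\le2\Lambda^{1/2}$ and all particles within $2\Lambda^{0.49}$ of the signal. Let $\mu_y$ be within $3\Delta$ of the signal. Put

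$$r_i=\frac{p_y(x_i)}{\sum_lp_y(x_l)},\qquad \mathcal I=\{i:|x_i-\mu_y|\ge\Delta/4\}.$$

We claim that the branching variance $G$ at the next trade satisfies

$$EG\ge c\,\varepsilon^2m\sum_{i\in\mathcal I}r_i(1-r_i). \tag{15}$$

With probability at least $c$, the next gap lies in $[\varepsilon^4,2\varepsilon^4]$, the next price is $y$, and all moves are at most $\varepsilon^2\ell^2$. Such moves change each $p_y(x_l)$ by a factor $1+o(1)$, since $\Lambda^{0.49}\varepsilon^2\ell^2\to0$. The same is then true of each $r_l$ and each $1-r_l$.

Fix all the moves except that of a particle $i\in\mathcal I$. Its move has density at least $c\varepsilon^{-2}$ on $[-\varepsilon^2,\varepsilon^2]$. On this interval its weight has derivative

$$(1+o(1))\,mr_i(1-r_i)(\log p_y)'(x_i),$$

and $|(\log p_y)'(x_i)|\ge c$. The average of $F$ over any interval of length $\lambda$ is at least $c(\lambda\wedge1)$. Since $\varepsilon^2m\le2$, we get $EF(w^i)\ge c\varepsilon^2mr_i(1-r_i)$. Summing over $i$ proves (15).

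*Step 2: two trades.* Call a state *safe* if $2\le m\le\Lambda^{1/2}$ and all particles are within $\Lambda^{0.49}$ of the signal. We show that, from a safe state at index $j$,

$$E\big[G_{j+1}/m_j+G_{j+2}/m_{j+1}\big]\ge c\varepsilon^2. \tag{16}$$

Take the two modes on either side of the signal, and the open intervals of length $\Delta$ centered at them. Label the modes $\mu_y,\mu_{y'}$ so that the interval of $y$ contains no more particles than that of $y'$. On both intervals, $p_y\ge c\max p_y$.

Suppose first that the interval of $y$ is occupied. The particles outside $\mathcal I$ are then no more numerous than those in the interval of $y'$, all of which belong to $\mathcal I$. Hence $\sum_{\mathcal I}r_i\ge c$. At least two particles have $p_y\ge c\max p_y$, so $\max r_i\le1-c$. Now (15) gives (16).

Suppose next that the interval of $y$ is empty, so that $\mathcal I$ contains every particle. If $\max r_i\le3/4$, then (15) again gives (16). Otherwise, with probability at least $c$, the next price is $y$, all moves are small, and the heaviest particle has at least two offspring. Indeed, its weight is then at least $3/2-o(1)$. In the new state, $\mathcal I$ still contains every particle and $\max r_i\le1/2$. Applying (15) to that state gives (16).

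*Step 3: absorption.* By (9) and (16), two trades from a safe state decrease $E\sqrt m$ by at least $c\varepsilon^2/\sqrt m\ge c\Lambda^{-3/4}$. The expected number of pairs of trades before the state is unsafe is therefore at most $C\Lambda^{3/16+3/4}=C\Lambda^{15/16}$. W.h.p. this occurs within $\Lambda^{19/20}$ trades, and these take time less than $\Lambda^{-1/25}$.

By Doob's inequality, w.h.p. $m$ never exceeds $\Lambda^{1/2}$. W.h.p. all moves of the signal and the particles during these trades are at most $\varepsilon^2\ell^2$, so the distances stay below $1+2\Lambda^{0.45}\ell^2$. The state can then become unsafe only through $m=1$. ■

**Proof:** (of Theorem 1) Suppose that $n>m_*$. Lemma 5 and (8) give (i) with $\gamma=\alpha(q-2)/20$. They also show that, w.h.p. on $\{t_\sigma\le T\}$, condition (a) holds at $\sigma$. The strong Markov property and Lemma 6 give (ii).

If $n\le m_*$, then $\sigma=0$ and (i) is empty. The initial particles are w.h.p. within distance $1$ of $X(0)$, so Lemma 6 again gives (ii). ■

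## 6 Limit Theorems for the Lifetime and the Likelihood

The branching variance acts as a clock for both the population and the likelihood estimate. Take $\alpha=1/8$. For $\nu=0,1,2$ and $t\le T$, define

$$A_\nu(t)=\Lambda^{-3/4}\sum_{1\le j\le\sigma,\ t_j\le t}\ \frac1{m_{j-1}}\sum_iF(w_j^i)\,h_j(\tilde x_j^i)^\nu.$$

**Lemma 7** *We have $\sup_{t\le T}|A_\nu(t)-c_\nu A(t\wedge t_\sigma)|\to0$ in probability for $\nu=0$. If $n=O(\Lambda^{3/4})$, this also holds for $\nu=1,2$.*

Let $Z^n(t)=\Lambda^{-3/4}m(t\wedge t_\sigma)$. Let $H^n(t)=H_j$, where $j$ is the last index with $j\le\sigma$ and $t_j\le t$.

**Lemma 8** *If $n/\Lambda^{3/4}\to z\in(0,\infty)$, then $(X,Z^n,H^n)\Rightarrow(X,Z\circ A,\mathcal R)$ on $[0,T]$.*

### 6.1 Related Proofs of the Limit Theorems

**Proof:** (of Lemma 7) If $n\le m_*$, both terms vanish. Otherwise we work on $\Omega_0\cap\Omega_1$ and on the event of Lemma 5. Take $M=\rho^{-1/4}$.

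At most $2\varepsilon\ell^4m_{j-1}$ particles have $\xi_j^i\ne1$. So, by (8), the empirical distribution of the $\tilde x_j^i$ is within $C\rho$ of $\pi_j$ in the distance $d$. In particular $|\bar x_j-\hat x_j|\lesssim\varepsilon\rho$.

Since $h_j$ is log-concave, the function $|x-\hat x_j|(h_j\wedge M)^\nu1_{D_j}$ has total variation $\lesssim\varepsilon M^2$. With (3) and (10), this gives

$$\frac1{m_{j-1}}\sum_iF(w_j^i)\big(h_j(\tilde x_j^i)\wedge M\big)^\nu=|S_j|\,\pi_j\big(|x-\hat x_j|(h_j\wedge M)^\nu\big)+O(\varepsilon\rho^{1/2}\ell^C).$$

Lemma 4 proves the claim for the truncated sums, and hence for $\nu=0$.

For $\nu=1,2$, note that $\bar g_j(\tilde x_j^i)=w_j^iL_j/L_{j-1}\ge1/2$, by (b) and (8). So (12) yields

$$h_j(\tilde x_j^i)\le Ch^*_{j-1}(x^i_{j-1}). \tag{17}$$

Also $F(w^i_j)\lesssim a_j^i$. The truncation error is therefore $\lesssim M^{2-q}\,\Xi\,\Lambda^{-3/4}\max_jm_j$, which tends to zero in probability. ■

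**Proof:** (of Lemma 8) Given the environment, $Z^n$ and $H^n$ are nonnegative martingales, so their maxima are bounded in probability.

The process $L_j$ is a positive martingale of mean one in the filtration of the prices and the particles. Indeed,

$$E[L_j/L_{j-1}\mid\text{past prices, particles before branching}]=\sum_y\frac1{m_{j-1}}\sum_ip_y(\tilde x_j^i)=1.$$

By (8), $\sup_tH^n/Z^n$ is thus bounded in probability too.

Index $0$ is good w.h.p., so $H^n(0)\to1$. By (13) with $f=1$, the move terms of $H^n$ have total predictable variation $\lesssim\varepsilon\,\Xi\sup(H^n)^2$. They vanish uniformly, by Lenglart's inequality.

Let $\tilde H$ be the sum of the branching terms, with brackets computed given the positions before branching. Since $L_j/n=(1+O(\rho))H_{j-1}/m_{j-1}$,

$$\langle Z^n\rangle=\int Z^n_-\,dA_0,\qquad \langle Z^n,\tilde H\rangle=(1+O(\rho))\int H^n_-\,dA_1,$$

$$\langle\tilde H\rangle=(1+O(\rho))\int\frac{(H^n_-)^2}{Z^n_-}\,dA_2.$$

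By Lemma 7, these brackets are $C$-tight. If $t_\sigma\le T$, the three integrands are $o_P(1)$ from $t_\sigma$ on. We may therefore replace $A(t\wedge t_\sigma)$ by $A(t)$ in the limit.

By (17), the conditional $q$th absolute moments of the individual branching terms of $\tilde H$ sum to $\lesssim m_*^{2-q}\,\Xi\sup(H^n)^q$. For $Z^n$ they sum to at most $\Lambda^{-3(q-2)/4}\langle Z^n\rangle(T)$. Both sums vanish, and so does the largest conditional variance at a single trade. Rosenthal's inequality gives the conditional Lindeberg condition.

We now use the martingale limit theorem [11, Sections VI.4 and IX.2]. Locally square integrable martingales with convergent initial values, $C$-tight brackets and the Lindeberg condition are $C$-tight. Every limit is a continuous local martingale whose bracket is the limit of the brackets.

Thus any limit $(\bar Z,\bar H)$ of $(Z^n,H^n)$ is a continuous local martingale in a filtration that contains $X$ at time zero. It starts at $(z,1)$, has $\bar H/\bar Z$ bounded by a finite random variable, and is absorbed at $(0,0)$. Its brackets are

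$$d\langle\bar Z\rangle=\bar Z\,dA,\qquad d\langle\bar Z,\bar H\rangle=\bar H\,dA,\qquad d\langle\bar H\rangle=2\sqrt3\,\frac{\bar H^2}{\bar Z}\,dA.$$

The first identity shows that $\bar Z=Z\circ A$, with $Z$ a Feller diffusion independent of $X$. Before extinction, Itô's formula shows that $\mathcal L=z\bar H/\bar Z$ is a local martingale with

$$\langle\mathcal L,\bar Z\rangle=0,\qquad d\langle\mathcal L\rangle=c_*\mathcal L^2\,dA/\bar Z.$$

So $\mathcal L$ is driven by a Brownian motion independent of $(X,Z)$, and $\mathcal L=\exp\big(W'(c_*\Gamma)-c_*\Gamma/2\big)$. Hence $\bar H=\mathcal R$. ■

**Proof:** (of Theorem 2) We first note that, for a stopping index $r$ and $M\ge1$,

$$P\Big(\sum_{j>r}G_j/m_{j-1}>Mm_r\Big)\le CM^{-2/3}. \tag{18}$$

Indeed, $\sup_{j\ge r}m_j\le M^{2/3}m_r$ except with probability $M^{-2/3}$. On that event the sum is at most $M^{1/3}\sqrt{m_r}\sum_{j>r}G_j/m_{j-1}^{3/2}$. By (9), the last sum has conditional mean at most $C\sqrt{m_r}$, and Markov's inequality gives (18).

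If $z=0$, then (18) with $r=0$ gives $A_0(T)\to0$. By Lemma 7, $t_\sigma\to0$ in probability. Theorem 1(ii) gives $\zeta\to0$, which is (2).

If $z=\infty$, the martingale $m/n$ stopped at $t_\sigma\wedge T$ has bracket $(\Lambda^{3/4}/n)\int(m_-/n)\,dA_0$, which tends to zero. So w.h.p. $\zeta\ge t_\sigma>T$, and (2) holds.

Let $0<z<\infty$. After $t_\sigma$, the martingale $\Lambda^{-3/4}m$ starts below $\Lambda^{-3/8}$ and so remains $o_P(1)$. Lemma 8 therefore gives the convergence of the population.

It remains to identify the limit of $t_\sigma\wedge T$. Use a Skorokhod representation along a subsequence. Since $Z^n(t_\sigma)\le\Lambda^{-3/8}$, the limit is at least $\zeta^*\wedge T$.

Conversely, fix $a\in(0,1)$, and let $r$ be the first index with $m_r\le a\Lambda^{3/4}$. On $\{\zeta^*<T\}$ we have $t_r\le\zeta^*$ for large $\Lambda$. Apply (18) with $M=a^{-1/2}$, together with Lemma 7 and $A'\ge c$. Except with probability $Ca^{1/3}+o(1)$,

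$$t_\sigma\wedge T\le t_r+C\sqrt a.$$

Letting $a\to0$ shows that the limit is $\zeta^*\wedge T$. By Theorem 1(ii), the same holds for $\zeta\wedge T$, and $T$ is arbitrary.

Finally, the Feller diffusion satisfies $P(Z(s)=0)=e^{-2z/s}$. The law of $\zeta^*$ is therefore continuous, and (2) follows. ■

**Proof:** (of Theorem 3) Up to $t_\sigma\wedge T$, we have $R/H^n=1+O(\rho)$ w.h.p., by (8). After $t_\sigma$, both $R=Lm/n$ and $H^n$ are uniformly $o_P(1)$. So the convergence follows from Lemma 8.

On $\{t<\zeta^*\}$,

$$E[\mathcal R(t)^\beta\mid X,Z]=\big(Z(A(t))/z\big)^\beta\exp\big(\tfrac12\beta(\beta-1)c_*\Gamma(t)\big).$$

In particular, $E\mathcal R(t)=1$.

Condition on $A(t)=s\in[ct,Ct]$. The process $\mathcal B=2\sqrt Z$ solves $d\mathcal B=dW-dt/(2\mathcal B)$, and $\Gamma(t)=4\int_0^s\mathcal B^{-2}$. By Girsanov's theorem, its law restricted to survival until $s$ has density

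$$\frac{\mathcal B_0}{\mathcal B_s}\exp\Big(-\frac12\int_0^s\mathcal B^{-2}\Big)$$

with respect to the law $P^{(2)}$ of the modulus of a planar Brownian motion; see [12, Chapter XI]. The conditional moment is thus a positive constant times

$$E^{(2)}\Big[\mathcal B_s^{2\beta-1}\exp\Big(\frac{4c_*\beta(\beta-1)-1}{2}\int_0^s\mathcal B^{-2}\Big)\Big].$$

If $4c_*\beta(\beta-1)\le1$, this is bounded uniformly in $s\le Ct$. Otherwise it is infinite. Indeed, $E^{(2)}[\mathcal B_s^{2\beta-1}\mathcal B_u^{-2}]=\infty$ for $0<u<s$, because $|x|^{-2}$ is not integrable at the origin of the plane. Solving $4c_*\beta(\beta-1)=1$ gives the stated threshold. ■

## 7 Conclusions

Under Assumptions 1–4, the filter that branches at every trade survives a fixed trading period w.h.p. exactly when $n\gg\Lambda^{3/4}$. It remains accurate until just before its last particle is left alone. At the critical size, the noise enters the limit laws only through the clock $A$. The constant $2\sqrt3$ and the moment threshold of the limiting likelihood estimate do not depend on the noise.

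The proofs use the log-concavity of the posterior and the fact that the prices come from the model being filtered. We have not treated general diffusions, intensities that depend on the value, or a branching step that contains many trades. Theorem 1 suggests that a version with a controlled population needs far fewer particles, but we have not proved this. Nor do we know whether the exponent $1/4$ in that theorem is optimal.

## References

[1] J. Bérard, P. Del Moral and A. Doucet (2014). A lognormal central limit theorem for particle approximations of normalizing constants. *Electron. J. Probab.* **19**, no. 94.

[2] B. Bercu and A. Touati (2008). Exponential inequalities for self-normalized martingales with applications. *Ann. Appl. Probab.* **18**, 1848–1869.

[3] N. Chopin, S. S. Singh, T. Soto and M. Vihola (2022). On resampling schemes for particle filters with weakly informative observations. *Ann. Statist.* **50**, 3197–3222.

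[4] D. Crisan (2003). Exact rates of convergence for a branching particle approximation to the solution of the Zakai equation. *Ann. Probab.* **31**, 693–718.

[5] D. Crisan, P. Del Moral and T. Lyons (1999). Discrete filtering using branching and interacting particle systems. *Markov Process. Related Fields* **5**, 293–318.

[6] D. Crisan, J. Gaines and T. Lyons (1998). Convergence of a branching particle method to the solution of the Zakai equation. *SIAM J. Appl. Math.* **58**, 1568–1590.

[7] D. Crisan and J. Xiong (2007). A central limit type theorem for a class of particle filters. *Commun. Stoch. Anal.* **1**, 103–122.

[8] P. Del Moral (2004). *Feynman–Kac Formulae.* Springer, New York.

[9] P. Del Moral and M. Gerber (2026). A perturbation theory for Feynman–Kac models and their particle interpretations. arXiv:2610.21587.

[10] A. Gloter and J. Jacod (2001). Diffusions with measurement errors. I. Local asymptotic normality. *ESAIM Probab. Stat.* **5**, 225–242.

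[11] J. Jacod and A. N. Shiryaev (2003). *Limit Theorems for Stochastic Processes*, 2nd edition. Springer, Berlin.

[12] D. Revuz and M. Yor (1999). *Continuous Martingales and Brownian Motion*, 3rd edition. Springer, Berlin.

[13] M. A. Kouritzin (2017). Residual and stratified branching particle filters. *Comput. Statist. Data Anal.* **111**, 145–165.

[14] Y. Li and P. A. Mykland (2007). Are volatility estimators robust with respect to modeling assumptions? *Bernoulli* **13**, 601–622.

[15] J. Picard (1986). Nonlinear filtering of one-dimensional diffusions in the case of a high signal-to-noise ratio. *SIAM J. Appl. Math.* **46**, 1098–1125.

[16] N. Whiteley (2021). Dimension-free Wasserstein contraction of nonlinear filters. *Stochastic Process. Appl.* **135**, 31–50.

[17] J. Xiong and Y. Zeng (2011). A branching particle approximation to a filtering micromovement model of asset price. *Stat. Inference Stoch. Process.* **14**, 111–140.

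[18] Y. Zeng (2003). A partially observed model for micromovement of asset prices with Bayes estimation via filtering. *Math. Finance* **13**, 411–444.
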